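# The Convergence Region of Adam Can Be Any Closed Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang et al. (2026) proved that Adam converges on a fixed smooth finite sum once $\beta_2$ is large, and that it can diverge when $\beta_2$ is small. They left open the number and the shape of the boundaries between these phases. Their experiments suggest a single boundary. We show that, for a fixed problem, both the number and the shape are arbitrary. Fix a compact window of pairs with $0\le\beta_1<\sqrt{\beta_2}<1$ and finitely many batch sizes. There is one problem class in $\mathbb R^2$ such that, for every closed subset of the window, some problem in the class makes Adam converge exactly on that subset and diverge to infinity on the rest. This holds under with-replacement sampling and under random shuffling. Every such diagram also occurs, up to an arbitrarily thin margin, on noiseless linear regression with three features. In the other direction, we prove that scalar quadratics with two curvature values, including the example of Zhang et al., have a single boundary under with-replacement sampling. Our main tool is a density theorem for the response of Adam's mean update to rare samples.

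## 1 Introduction

Consider the finite-sum problem
$$\operatorname*{minimize}_{x\in\mathbb R^d}\quad f(x)=\frac1n\sum_{i=0}^{n-1}f_i(x).\tag{1.1}$$
In deep learning it is usually solved by Adam (Kingma and Ba, 2015), whose behavior depends on two averaging parameters $\beta_1,\beta_2$ and on the batch size.

Reddi et al. (2018) showed that every pair with $\beta_1<\sqrt{\beta_2}$ fails on some problem. Shi et al. (2021) and Zhang et al. (2022, 2026) reversed the order of the two choices, as a practitioner does, and found a phase transition.

> *(Zhang et al., 2026): Within a fixed problem class, large $\beta_2$ guarantees convergence, while small $\beta_2$ can send the iterates to infinity.*

Their two theorems leave a wide band of hyperparameters undecided. The guarantee needs $1-\beta_2=O(n^{-5})$, so it does not reach the values used in practice. Zhang et al. (2026, Remark 8 and Section 9) list the number and shape of the boundaries in this band as their first open problem. Their experiments point to one boundary, with larger $\beta_2$ and larger batches on the safe side. We study their question for a fixed problem.

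> *Which sets of hyperparameters can be the convergence region of Adam?*

Our contributions are as follows.

- **Every closed set occurs** (Theorem 3.1). Inside any compact window, the convergence region can equal a prescribed closed set, with divergence at every other point. The objective $f$, the number of components, and the smoothness and growth constants depend only on the window. Only the splitting of $f$ into components changes.

- **Linear regression is already universal** (Theorem 3.2). For any two disjoint closed sets in the window, there is a noiseless least-squares problem in $\mathbb R^3$ on which Adam converges on the first set and diverges on the second.

- **Two gradient values give one boundary** (Theorem 3.3). The single-boundary picture is correct for the family containing the counterexample of Zhang et al.

- **Key characteristics.** Convergence is almost sure, for the last iterate, from every initial point and for every initial stepsize. The diagrams at different batch sizes can be prescribed independently.

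- **Proof difficulties.** We design a distribution on the real line, but must control a function of two continuous hyperparameters and the batch size. The missing freedom comes from gradients at widely separated scales. Each scale supplies an arbitrary function of $\beta_2$ times one fixed function of $\beta_1/\sqrt{\beta_2}$, and different scales supply different such functions.

## 2 Preliminaries

### 2.1 Review of Adam

At step $k$, let $\bar g_k$ be the average of $\nabla f_i(x_k)$ over a batch of $B$ indices. Adam performs the coordinatewise updates
$$m_k=\beta_1m_{k-1}+(1-\beta_1)\bar g_k,\qquad v_k=\beta_2v_{k-1}+(1-\beta_2)\bar g_k^2,\qquad x_{k+1}=x_k-\eta_k\frac{m_k}{\sqrt{v_k}}.$$
As in the main analysis of Zhang et al. (2026), we take $m_0=0$, $v_0\succ0$ and $\epsilon=0$, without bias correction. There are two sampling schemes.

- **With replacement (wr).** All indices are independent and uniform, and $\eta_k=\eta_0/\sqrt k$.
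- **Random shuffling (rs).** Each epoch cuts a fresh uniform permutation into batches, where $B$ divides $n$ and $B<n$. The stepsize in epoch $e$ is $\eta_0/\sqrt e$.

For $B=1$ these are their Algorithms 1 and 2. Their class $\mathcal F^n_{L,D_0,D_1}(\mathbb R^d)$ consists of the problems (1.1) in which $f$ is bounded below, every $\nabla f_i$ is $L$-Lipschitz, and
$$\sum_i\|\nabla f_i(x)\|^2\le D_1\|\nabla f(x)\|^2+D_0.$$
All our problems have $D_0=0$ and the unique minimizer $0$.

**Definition 2.1.** Adam *converges* at $(\beta_1,\beta_2,B)$ if $x_k\to0$ almost surely for every $x_1$, $v_0$ and $\eta_0>0$. It *diverges* if there is $R\ge0$ such that, for every $v_0$ and every $x_1$ with all coordinates larger than $R$,
$$\mathbb P\big(f(x_k)\to\infty\big)\to1\quad\text{as }\eta_0\to0.$$

Let $\Omega=\{0\le\beta_1<\sqrt{\beta_2}<1\}$. We use the coordinates
$$\omega=(z,\lambda),\qquad z=\beta_1/\sqrt{\beta_2}\in[0,1),\qquad \lambda=\log(1/\beta_2)\in(0,\infty).$$
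A *window* is a set $\mathcal W=K\times\{1,\dots,B_0\}$, where $K=[0,z_0]\times[\lambda_0,\lambda_1]$ with $0<z_0<1$ and $0<\lambda_0<\lambda_1$. Every compact subset of $\Omega$ lies in such a $K$. The norm of $C^2(\mathcal W)$ is the largest absolute value of a partial derivative in $\omega$ of order at most two.

### 2.2 A Brief Review of the Phase Transition in Zhang et al. (2026)

For $D_0=0$, Zhang et al. bound the best expected gradient norm by $O(\log T/\sqrt T)$ when $\beta_2$ exceeds a class-dependent threshold. Their divergence example is
$$f_0(x)=\tfrac12\big(1+(n-1)a\big)x^2,\qquad f_1(x)=\dots=f_{n-1}(x)=-\tfrac12ax^2,\tag{2.1}$$
with $a>0$. It diverges on an explicit region of $(\beta_1,\beta_2)$ when $\eta_0$ is small. The two results show that a boundary exists, but they do not show that the behavior changes only once.

### 2.3 Related Works

**Divergence examples.** Shi et al. (2021) conjectured a critical value of $\beta_2$ for RMSProp. Wang and Klabjan (2022) gave strongly convex divergence examples, including some with large batches. Heilman and Mohanty (2026) extended the example of Reddi et al. to all $(\beta_1,\beta_2)$, with the problem chosen after the hyperparameters. Kim (2026) used two-point noise to show that large $\beta_2$ can slow Adam down. These works do not determine the phase diagram of one problem.

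**The mean update.** Our drift is, up to a positive factor and sign, the $\epsilon=0$ case of the Adam vector field of Dereich and Jentzen (2024). Dereich et al. (2025) showed that symmetry of the noise decides whether Adam finds the minimizer of a quadratic with two-point data. Our constructions perturb symmetric noise.

**Complicated boundaries.** Sohl-Dickstein (2024) and Liu (2024) observed fractal trainability boundaries numerically, and Liang and Montúfar (2025) analyzed fractal convergence regions of gradient descent. Those effects come from large stepsizes, whereas ours persist as the stepsize vanishes. Bai et al. (2026) and Tang et al. (2026) study phase diagrams of Adam driven by curvature rather than sampling noise.

**Tools.** Our averaging argument is of the usual stochastic-approximation type (Kushner and Yin, 2003). Proving density through annihilating functionals is familiar from Cybenko (1989), and the sign-change argument in Section 9 is in the style of Karlin (1968). We also use the following theorem.

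**Theorem 2.2** (Browder, 1960). *Let $E$ be a closed cube and $\Theta:[s_0,s_1]\times E\to E$ be continuous. Then $\{(s,e):\Theta(s,e)=e\}$ contains a connected set meeting both $\{s=s_0\}$ and $\{s=s_1\}$.*

## 3 Main Results

### 3.1 Universality Results

**Theorem 3.1 (Exact phase diagrams).** *Fix a window $\mathcal W$ and either sampling scheme. There are $n,L,D_1$ and a convex coercive $f:\mathbb R^2\to\mathbb R$ with the following property. For every closed set $\mathcal C\subseteq\mathcal W$, there is a decomposition $f=\frac1n\sum_if_i$ in $\mathcal F^n_{L,0,D_1}(\mathbb R^2)$ on which Adam converges at every point of $\mathcal C$ and diverges at every point of $\mathcal W\setminus\mathcal C$.*

**Remark 1: number and shape.** Within one problem class, the convergence region in the window can be any number of discs, a single point, or a copy of the Mandelbrot set. Its boundary can have uncountably many components, or positive area. The window includes $\beta_1=0$, so RMSProp need not have a single threshold on a given problem either.

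**Remark 2: batch size.** For any $B_0$, there is a problem on which Adam with $(\beta_1,\beta_2)=(0.9,0.999)$ converges for all odd $B\le B_0$ and diverges for all even $B\le B_0$.

**Remark 3: the role of the window.** The convergence theorem of Zhang et al. applies to our class once $\beta_2$ is close enough to $1$. So the window cannot extend to $\beta_2=1$, although it can come arbitrarily close.

The components in Theorem 3.1 are nonconvex. If we allow a margin between the phases, convex quadratics suffice.

**Theorem 3.2 (Linear regression).** *Let $\mathcal C,\mathcal D$ be disjoint closed subsets of a window. There are vectors $w_0,\dots,w_{n-1}$ spanning $\mathbb R^3$ such that, for*
$$f_i(x)=\tfrac12(w_i^\top x)^2,$$
*Adam converges on $\mathcal C$ and diverges on $\mathcal D$ under both sampling schemes. Divergence holds with $R=0$.*

**Remark 4: tuning.** This objective is strongly convex, and all components share its minimizer. Even so, the outcomes at finitely many configurations do not determine the outcome at any other one. In particular, raising $\beta_2$ or the batch size can turn a convergent run into a divergent one.

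### 3.2 A Uniqueness Result

**Theorem 3.3 (Two values).** *Let $f_i(x)=\frac12a_ix^2$ on $\mathbb R$, where the $a_i$ take two values and have positive mean. Use with-replacement sampling and $B=1$. There are $\beta_2^*\in[0,1)$ and a continuous function $b$ on $(0,1)$, with $0\le b(\beta_2)\le\sqrt{\beta_2}$ and $b>0$ exactly on $(0,\beta_2^*)$, such that on $\Omega$:*

- *Adam diverges if $\beta_1<b(\beta_2)$;*
- *Adam converges if $\beta_1>b(\beta_2)$ or $\beta_2>\beta_2^*$.*

*Moreover, $\beta_2^*>0$ if and only if more than half of the $a_i$ are negative.*

Thus the phase boundary of example (2.1) lies on one curve, and $\beta_2^*>0$ for every $n\ge3$. Four curvature values can already give several transitions, as the example in Section 4 shows.

## 4 Key Lemmas

**Additional notation.** The letters $c,C$ denote positive constants that may change between lines. All laws on $\mathbb R$ have bounded support. Convergence of laws means weak convergence with uniformly bounded supports. We write $\operatorname{clip}$ for the projection onto $[-1,1]$.

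For a bounded sequence $g=(g_0,g_1,\dots)$, put
$$\|g\|^2=\sum_{j\ge0}e^{-j\lambda}g_j^2,\qquad\langle g\rangle=\sum_{j\ge0}z^je^{-j\lambda/2}g_j,\qquad U(g)=\frac{\langle g\rangle}{\|g\|}\quad(g\ne0).$$
By Cauchy–Schwarz, $|\langle g\rangle|\le C\|g\|$. Let $g'_j$ be the $l$-th coordinate of $B\bar g_{k-j}$, with $g'_j=0$ for $j\ge k$. Then
$$\frac{m_{l,k}}{\sqrt{v_{l,k}}}=c_\beta\frac{\langle g'\rangle}{\sqrt{\|g'\|^2+e_k^2}},\qquad c_\beta=\frac{1-\beta_1}{\sqrt{1-\beta_2}},\qquad e_k^2=\frac{B^2\beta_2^kv_{l,0}}{1-\beta_2}.\tag{4.1}$$
So every step has size $O(\eta_k)$. Adding and subtracting $\langle g'\rangle/\|g\|$ gives, for $e\ge0$ and nonzero denominators,
$$\left|U(g)-\frac{\langle g'\rangle}{\sqrt{\|g'\|^2+e^2}}\right|\le C\min\left\{1,\frac{\|g-g'\|+e}{\|g\|}\right\}.\tag{4.2}$$

**Step I: Adam follows its drift.** Let $a\in\mathbb R^n\setminus\{0\}$. Extend the sampling into the infinite past and stand at one step. Under shuffling, take its position in the epoch uniformly at random. Let $g_j$ be the sum of the $a_i$ over the batch used $j$ steps earlier. The *drift* of $a$ is the function
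$$\Psi(a)=\mathbb E\,U(g)$$
on $\mathcal W$. It satisfies $\Psi(ta)=\operatorname{sign}(t)\Psi(a)$. For a problem (1.1), define the field $\Phi_l(x)=\Psi\big((\partial_lf_i(x))_i\big)$ wherever the argument is nonzero.

With replacement, the drift depends only on the empirical law $\mu$ of $a$, and $\Psi^{\rm wr}(\mu)$ makes sense for any law $\mu\ne\delta_0$. For independent $g_l\sim\mu$, $l\in\mathbb Z$, define
$$H_\mu(r)=\sum_{j\ge0}z^j\,\mathbb E\frac{r}{\sqrt{r^2+Y_j}},\qquad Y_j=\sum_{l\ge-j,\ l\ne0}e^{-l\lambda}g_l^2.$$
Conditioning the $j$-th term of $U$ on $g_j$ gives
$$\Psi^{\rm wr}(\mu)(\cdot,B)=\int H_{\mu^{*B}}(r)\,\mu^{*B}(dr),\tag{4.3}$$
where $\mu^{*B}$ is the $B$-fold convolution.

**Lemma 4.1 (Regularity).**

*(a) Under either scheme, $a\mapsto\Psi(a)$ is continuous into $C^2(\mathcal W)$. So is $\mu\mapsto\Psi^{\rm wr}(\mu)$.*

*(b) Let $a^{(m)}$ list each entry of $a$ exactly $m$ times. As $m\to\infty$ through multiples of $B_0!$, we have $\Psi^{\rm rs}(a^{(m)})\to\Psi^{\rm wr}(a)$ in $C^2(\mathcal W)$, uniformly on compact subsets of $\mathbb R^n\setminus\{0\}$.*

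*(c) The map $(\mu,r)\mapsto H_\mu(r)$ is continuous into $C^2(K)$. It is odd and strictly increasing in $r$. It extends holomorphically to $\operatorname{Re}r>0$, and $\|H_\mu(r)\|_{C^2}\le C(|r|/\operatorname{Re}r)^4$ there, locally uniformly in $\mu$.*

**Lemma 4.2 (Descent).** *Let the $f_i$ have Lipschitz gradients, and fix a point of $\mathcal W$ and a sampling scheme. Let $V$ be the maximum of some signed coordinate functions $\ell$. Suppose that $G\subseteq\mathbb R^d$ and $c>0$ satisfy*
$$x\in G,\quad \ell(x)\ge V(x)-c\quad\Longrightarrow\quad \max_i|\ell(\nabla f_i(x))|\ge c\ \text{ and }\ \ell(\Phi(x))\ge c$$
*for each of these $\ell$. Then there is $c'>0$ such that, for every $b>0$, there is an almost surely finite time $k_0$ with the following properties. From $k_0$ on, every step has sup-norm at most $b$, and*
$$V(x_{k'})\le V(x_k)+b-c'\sum_{j=k}^{k'-1}\eta_j\quad\text{whenever }k_0\le k\le k'\text{ and }x_k,\dots,x_{k'-1}\in G.\tag{4.4}$$
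*Furthermore, $\mathbb P(k_0=1)\to1$ as $\eta_0\to0$.*

We use two consequences.

- **Exit.** The iterates can stay in $G$ forever only if $V(x_k)\to-\infty$.
- **Barrier.** Suppose that, from some time $k\ge k_0$ on, the iterates lie in $G$ whenever $V\in[\alpha,\alpha+3b]$. Then $V$ cannot afterwards pass from at most $\alpha$ to above $\alpha+3b$. Indeed, apply (4.4) from the step after the last visit to $\{V\le\alpha\}$ before the crossing.

**Step II: Rare samples act linearly.** Let $\mu_p=(1-p)\nu+p\operatorname{Law}(\rho)$ with $\nu\neq\delta_0$. Let $S_j$ be a sum of $j$ independent samples from $\nu$, independent of $\rho$. Split (4.3) by the number of rare samples in the batch. With $H=H_{\mu_p^{*B}}$,
$$\Psi^{\rm wr}(\mu_p)=(1-p)^B\,\mathbb EH(S_B)+Bp(1-p)^{B-1}\,\mathbb EH(\rho+S_{B-1})+O(p^2)\tag{4.5}$$
in $C^2$. If $\nu$ is symmetric, the first term vanishes. Define the *response*
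$$R^\nu_r(\cdot,B)=\mathbb EH_{\nu^{*B}}(r+S_{B-1}).$$
It is odd in $r$ and bounded in $C^2(\mathcal W)$ uniformly in $r$. By Lemma 4.1(c),
$$\frac{\Psi^{\rm wr}(\mu_p)}{Bp}\longrightarrow\mathbb ER^\nu_\rho\quad\text{in }C^2(\mathcal W)\text{ as }p\to0,\tag{4.6}$$
uniformly over $\rho$ supported in a fixed bounded interval.

*Example.* Let $\nu$ be uniform on $\{\pm1\}$, with $B=1$ and $\beta_1=0$. Then $R_r=r/\sqrt{r^2+\beta_2/(1-\beta_2)}$. At $\beta_2=0.9,\ 0.99,\ 0.999$, the function $7R_1+3R_{-10}+R_{100}$ is approximately $0.34,\ -0.43,\ 0.27$. Give $\rho$ the values $1,-10,100$ with odds $7:3:1$, and take a small rational $p$. The scalar quadratic problem with curvature law $\mu_p$ has mean curvature $7p>0$. By Lemma 4.2, RMSProp converges on it at $0.9$, diverges at $0.99$, and converges at $0.999$.

**Step III: The responses are dense.** The next lemma is the core of the paper.

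**Lemma 4.3 (Density).** *Let finitely many functions in $C^2(\mathcal W)$ and $\delta>0$ be given. There is a symmetric, finitely supported random variable $s\not\equiv0$ with rational probabilities such that the following holds. If $\xi$ is independent of $s$ and uniform on $\{-1,0,1\}$, and $\nu=\operatorname{Law}(\xi s)$, then each given function lies within $\delta$ of $\operatorname{span}\{R^\nu_r:r\in\mathbb R\}$.*

**Lemma 4.4 (Prescribing a family of drifts).** *Let $w\mapsto h_w$ be an affine map from a closed cube $Q$ into $C^2(\mathcal W)$, and let $\delta>0$. For arbitrarily large $n$, there are $\kappa>0$ and a Lipschitz map $a:Q\to\mathbb R^n$ such that, under both schemes,*
$$\frac1n\sum_ia_i(w)=1,\qquad\|\kappa^{-1}\Psi(a(w))-h_w\|_{C^2}\le\delta\qquad\text{for all }w\in Q.$$

Approximation in $C^2$ is what makes Theorem 3.1 exact. A function that is $C^2$-close to a paraboloid is strictly convex, so it has arbitrarily small sublevel sets. One value of $n$ can then resolve every scale of $\mathcal C$.

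## 5 Proof of Lemmas 4.1 and 4.2

### 5.1 Proof of Lemma 4.1

Call a family of random sequences *tame* if there is $c>0$ such that $|g_j|\le1/c$ and
$$T=\min\{j\ge1:|g_j|\ge c\}\quad\text{satisfies}\quad\mathbb P(T>t)\le e^{-ct}/c.$$
Let $Y$ be $\|g\|^2$ or $Y_j$. Split its defining sum at the index $T$, and use $Y\ge c^2e^{-T\lambda}$ for the later terms. This gives
$$|\partial_\lambda^mY|\le C(1+j+T)^m\,Y,\qquad m\le3.\tag{5.1}$$
Hence the $j$-th term of $U(g)$ has $C^3(K)$ norm at most $Cz_0^j(1+j+T)^3$. So $\mathbb EU(g)$ is bounded in $C^3(K)$ over a tame family.

Suppose that the members of a tame family converge in finite-dimensional distributions to a tame sequence. By Skorokhod's representation and (4.2), $\mathbb EU(g)$ converges at each $\omega$. By Arzelà–Ascoli, it converges in $C^2(K)$.

(a) Independent sequences with laws near a given $\mu\ne\delta_0$ are tame. Under shuffling, $a\ne0$ and $B<n$ imply that some batch has nonzero sum. That batch ends each epoch with a fixed positive probability, independently across epochs. This gives tameness locally uniformly in $a$, and continuity follows.

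(b) Let $a_m\to a\ne0$, and replicate $a_m$ exactly $m$ times. Any fixed number of recent batches lie in one epoch with probability tending to one, and their sums converge in law to with-replacement sums.

For tameness, reveal the batches backwards in time, with $m\ge4B$. While fewer than $m/2$ samples of the current epoch have been revealed, the next batch consists of copies of a fixed entry of largest modulus with conditional probability at least $(4n)^{-B}$. Such steps form at least a fraction $1/(2n)$ of every initial stretch. So $T$ has an exponential tail uniformly in $m$. Convergence along all such sequences $a_m$, together with (a), gives (b).

(c) Oddness and strict monotonicity hold because $Y_j>0$ almost surely. For $\operatorname{Re}r>0$ we have $r^2+Y\notin(-\infty,0]$ and
$$|r^2+Y|=|r|\,|r+Y/r|\ge\frac{\operatorname{Re}r}{|r|}\,(|r|^2+Y).$$
With (5.1), this bounds the $C^3$ norm of $z^jr/\sqrt{r^2+Y_j}$ by
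$$Cz_0^j(1+j+T)^3(|r|/\operatorname{Re}r)^4.$$
Summing and taking expectations gives the holomorphic extension and its bound. Continuity follows from bounded convergence and Arzelà–Ascoli, as above. ∎

### 5.2 Proof of Lemma 4.2

**Step I: Averaging over a block.** Cut time into blocks of $M$ steps, consisting of whole epochs under shuffling. Fix $\ell$, with underlying coordinate $l$. Let $G_\ell$ be the set where $\max_i|\partial_lf_i|\ge c$ and $\ell(\Phi)\ge c$.

Condition on the past at the start $k$ of a block, and suppose $x_k\in G_\ell$. Put $a=(\partial_lf_i(x_k))_i$. At step $k+t$, with $0\le t<M$, let $g'$ be the true history from (4.1). Let $g$ be the history of batch sums of $a$. For $j\le t$ it uses the true batches, and for $j>t$ it uses an independent continuation of the sampling into the past.

Steps have size $O(\eta_j)$, gradients are Lipschitz, and $\eta_{k-i}\le\sqrt{i+1}\,\eta_k$. Therefore
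$$|g_j-g'_j|\le CM\eta_k\quad(j\le t),\qquad|g_j-g'_j|\le C\big(\|a\|_\infty+(j+1)^2\eta_k\big)\quad(j>t).$$
Since $\|a\|_\infty\ge c$, it follows that
$$\frac{\|g-g'\|+e_{k+t}}{\|a\|_\infty}\le C\big(e^{-t\lambda/2}+M\eta_k+e^{-k\lambda/2}\big).$$
The sequences $g/\|a\|_\infty$ are tame. So the expected error in (4.2) tends to zero with the right side, uniformly in $x_k$.

The stepsize-weighted average of $\mathbb EU(g)$ over the block equals $\Psi(a)$. With replacement this expectation does not depend on $t$, and under shuffling the stepsize is constant within each epoch.

Choose $t_0$ so that $e^{-t_0\lambda/2}$ is small, then $M$ so that $t_0/M$ is small. Next choose $k_1\ge M$ so that $e^{-k_1\lambda/2}$ is small. These choices do not depend on $\eta_0$, and after $k_1$ the stepsize varies by a factor of at most $2$ within a block. Put $c'=c_\beta c/4$. If $k\ge k_1$ and $\eta_k$ is below a fixed threshold, then
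$$\mathbb E\big[\ell(x_{k+M}-x_k)\mid\text{past}\big]\le-2c'\sum_{j=k}^{k+M-1}\eta_j.\tag{5.2}$$

**Step II: Fluctuations.** Let $A_e\le C\eta_0/\sqrt e$ be the sum of the stepsizes in block $e$. Let $\zeta_e$ be the increment of $\ell$ over that block minus its conditional mean. Then $|\zeta_e|\le CA_e$, and $A_e$ is nonincreasing. Hoeffding's lemma and the maximal inequality for nonnegative supermartingales give
$$\mathbb P\Big(\exists e'\ge e:\ \sum_{j=e}^{e'}(\zeta_j-c'A_j)>b/2\Big)\le\exp(-c''b/A_e)$$
for a constant $c''>0$. These bounds are summable in $e$, and their sum tends to zero with $\eta_0$.

Any interval $[k,k')$ consists of full blocks starting after $k_1$ and at most $k_1+2M$ other steps. The other steps contribute $O(\eta_k)$. By Borel–Cantelli and (5.2), there is a time $k_0$ with the stated probabilistic properties such that, for every $\ell$,
$$\ell(x_{k'})\le\ell(x_k)+b-c'\sum_{j=k}^{k'-1}\eta_j\quad\text{if }k\ge k_0\text{ and }x_k,\dots,x_{k'-1}\in G_\ell.\tag{5.3}$$
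We may assume $b\le c/2$, and $\|x_{j+1}-x_j\|_\infty+c'\eta_j\le b$ for $j\ge k_0$.

**Step III: Passing to the maximum.** We prove (4.4) by induction on $k'$. Let $\ell$ attain $V(x_{k'})$. If $\ell(x_j)\ge V(x_j)-c$ throughout $[k,k')$, apply (5.3). Otherwise let $j$ be the last index at which this fails. Applying (5.3) from $j+1$ gives
$$V(x_{k'})\le V(x_j)-c+2b-c'\sum_{i=j}^{k'-1}\eta_i.$$
Since $2b\le c$, the induction hypothesis at $j$ completes the proof. ∎

## 6 Proof of Lemmas 4.3 and 4.4

### 6.1 What One Scale Supplies

**Lemma 6.1.** *Let $\nu$ be symmetric and finitely supported, with $0<\nu(\{0\})<1$. Put $q_B=\nu^{*B}(\{0\})$. The closed span of $\{R^\nu_r\}$ in $C^2(\mathcal W)$ contains every function*
$$(z,\lambda,B)\mapsto\frac{\varphi_B(\lambda)}{1-q_Bz},\qquad\varphi_B\in C^2[\lambda_0,\lambda_1].$$

*Proof.* Let $\Lambda=(\Lambda_B)_{B\le B_0}$ be a continuous linear functional that annihilates all $R_r^\nu$. By Hahn–Banach, it suffices to show that $\Lambda$ annihilates the displayed functions.

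**Step I: Separating the batch sizes.** Put $G_B(r)=\Lambda_B(H_{\nu^{*B}}(r))$. By hypothesis,
$$\sum_B\mathbb E\,G_B(r+S_{B-1})=0\qquad\text{for all }r\in\mathbb R.$$
Suppose that some $G_B$ is not identically zero, and take the largest such $B$. Among the remaining terms, the smallest shift is $-(B-1)\max\operatorname{supp}\nu$, and only $G_B$ carries it. Solving for that term gives a finite, possibly empty, sum
$$G_B(r)=\sum_jc_jG_{B_j}(r+s_j),\qquad s_j\ge s_*>0.$$
By Lemma 4.1(c), the right side extends holomorphically to $\operatorname{Re}r>-s_*$ and is $O((1+|r|)^4)$ on $\operatorname{Re}r\ge0$. It is odd on $(-s_*,s_*)$. Odd reflection therefore extends it to an entire function of polynomial growth, which is a polynomial. This polynomial is odd and bounded on the positive axis, so it is zero. This contradiction shows that $G_B\equiv0$ for every $B$.

**Step II: Inverting a Laplace transform.** Fix $B$ and write $q=q_B\in(0,1)$. For $g\sim\nu^{*B}$, set
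$$F(u)=\mathbb E\exp(-e^ug^2),\qquad W_u(z,\lambda)=\sum_{j\ge0}z^j\prod_{l\le j}F(u+l\lambda).$$
The function $F$ decreases from $1$ to $q$. Since $g$ has finite support, every derivative of order $m\ge0$ satisfies
$$|(\log F)^{(m)}(u)|\le C_me^u\quad(u\le0),\qquad|(\log(F/q))^{(m)}(u)|\le C_m\exp(-ce^u)\quad(u\ge0).\tag{6.1}$$
For $m\ge1$ this gives $\sum_l|l|^m|(\log F)^{(m)}(u+l\lambda)|\le C(1+|u|)^m$. Thus $u\mapsto W_u$ is continuous into $C^2(K)$, with norm $O((1+|u|)^2)$.

The identity $A^{-1/2}=\pi^{-1/2}\int_0^\infty t^{-1/2}e^{-tA}\,dt$ yields
$$H_{\nu^{*B}}(r)=\frac r{\sqrt\pi}\int_0^\infty t^{-1/2}e^{-tr^2}\,\frac{W_{\log t}}{F(\log t)}\,dt,\qquad r>0.$$
Apply $\Lambda_B$. By Step I and uniqueness of Laplace transforms,
$$\Lambda_B(W_u)=0\qquad\text{for all }u.\tag{6.2}$$

**Step III: Isolating the factor $1/(1-qz)$.** Define the smooth positive function
$$A_u(\lambda)=\prod_{l\le0}F(u+l\lambda)\prod_{l\ge1}\frac{F(u+l\lambda)}q.$$
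It satisfies $A_{u+\lambda}(\lambda)=qA_u(\lambda)$, and $\|A_u\|_{C^2}\le C(1+u)^2$ for $u\ge0$. By (6.1),
$$W_u=A_u\sum_{j\ge0}(qz)^j\prod_{l>j}\frac q{F(u+l\lambda)}=\frac{A_u}{1-qz}+O\big(\exp(-ce^u)\big)$$
in $C^2(K)$ for $u\ge0$. Define a functional on $C^2[\lambda_0,\lambda_1]$ by
$$\sigma(\varphi)=\Lambda_B\Big(\frac{\varphi(\lambda)}{1-qz}\Big).$$
By (6.2), $\sigma(A_u)=O(\exp(-ce^u))$. It remains to show that $\sigma=0$.

**Step IV: Separating the values of $\lambda$.** Because of this decay, $I(s)=\int_0^\infty e^{-su}\sigma(A_u)\,du$ is entire. For $\operatorname{Re}s>0$, the relation $A_{u+\lambda}=qA_u$ gives
$$I(s)=\sigma\left(\frac{N(s,\lambda)}{1-qe^{-s\lambda}}\right),\qquad N(s,\lambda)=\int_0^\lambda e^{-su}A_u(\lambda)\,du.$$
Put $\alpha=\log(1/q)>0$. In the strip $|\operatorname{Im}s|<\pi/\lambda_1$, the denominator has exactly one zero, $s=-\alpha/\lambda$, and it is simple. Hence
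$$\frac{N(s,\lambda)}{1-qe^{-s\lambda}}=\frac{P(\lambda)}{s+\alpha/\lambda}+E(s,\lambda),\qquad P(\lambda)=\frac{N(-\alpha/\lambda,\lambda)}\lambda>0,$$
where $E$ is jointly smooth and is holomorphic in $s$ throughout the strip.

The function $s\mapsto\sigma\big(P(\lambda)/(s+\alpha/\lambda)\big)$ is holomorphic off the segment $[-\alpha/\lambda_0,-\alpha/\lambda_1]$ and vanishes at infinity. By the identity theorem, it equals $I(s)-\sigma(E(s,\cdot))$ on the strip minus that segment. It therefore extends to an entire function, which is zero by Liouville's theorem.

Expanding at infinity gives $\sigma(P(\lambda)\lambda^{-m})=0$ for all $m\ge0$. Polynomials in $1/\lambda$ are dense in $C^2[\lambda_0,\lambda_1]$, and $P$ is smooth and positive. So $\sigma=0$. ∎

### 6.2 Proof of Lemma 4.3

Let $\xi,\zeta_1,\zeta_2,\dots$ be independent and uniform on $\{-1,0,1\}$. We will choose scales with $\delta_1=1$ and $0<\delta_{j+1}\le\delta_j/(2B_0)$. Put
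$$\nu_J=\operatorname{Law}\Big(\xi\sum_{j\le J}\delta_j\zeta_j\Big).$$
A sum of $B\le B_0$ independent samples from $\nu_J$ has the form $\sum_{j\le J}\delta_jN_j$, with integers $|N_j|\le B_0$. It vanishes exactly when $N_1=\dots=N_J=0$. So the numbers $q_{B,J}=\nu_J^{*B}(\{0\})\in(0,1)$ do not depend on the scales, and they decrease strictly in $J$.

The functions $\varphi_B(\lambda)/(1-q_{B,J}z)$, over all $J$ and $(\varphi_B)$, span a dense subspace of $C^2(\mathcal W)$. Indeed, suppose $\Lambda$ annihilates them. Then
$$q\mapsto\Lambda_B\big(\varphi(\lambda)/(1-qz)\big)$$
is holomorphic in the unit disc, and its zeros accumulate inside the disc. So $\Lambda_B$ annihilates every $\varphi(\lambda)z^m$, and these span a dense subspace of $C^2(K)$.

Thus, for some $M$, each given function $h$ lies within $\delta/2$ of a sum $h_1+\dots+h_M$, where $h_J$ has the form in Lemma 6.1 for $\nu_J$.

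Now choose the scales in order. Once $\delta_1,\dots,\delta_J$ are fixed, Lemma 6.1 gives, for each $h$, a finite combination of the $R_r^{\nu_J}$ at distance less than $\delta/(2M)$ from $h_J$. All later scales together move a sample by at most $2\delta_{J+1}$. By Lemma 4.1(c), we can choose $\delta_{J+1}$ so small that these finitely many strict inequalities persist with $\nu_M$ in place of $\nu_J$, whatever the later choices are.

Take $s=\sum_{j\le M}\delta_j\zeta_j$ and add the $M$ combinations. ∎

### 6.3 Proof of Lemma 4.4

Apply Lemma 4.3 to the coefficients of the affine map $w\mapsto h_w/B$. This gives $\nu$, points $r_1,\dots,r_J$ and affine functions $c_j(w)$ such that $\sum_jc_j(w)R_{r_j}$ is as close to $h_w/B$ as we wish, uniformly on $Q$. Choose $A>0$ with $|c_j|\le A$ on $Q$.

We realize the coefficients by moving atoms. For a large integer $m$, let
$$r_{j,i}(w)=r_j\operatorname{clip}\big(mc_j(w)/A-(2i-1-m)\big),\qquad i=1,\dots,m.$$
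For each $j$, the $m$ clipped numbers sum to $mc_j(w)/A$, and all but at most one equal $\pm1$. Add one atom $r_\infty>m\sum_j|r_j|$, and let $\rho_w$ be uniform on this list of $Jm+1$ atoms. Then $\mathbb E\rho_w>0$. Since $R_r$ is odd and bounded in $C^2$ uniformly in $r$,
$$\frac{A(Jm+1)}m\,\mathbb ER_{\rho_w}=\sum_jc_j(w)R_{r_j}+O(1/m).$$

Fix $m$ large, and then a small rational $p>0$. By (4.6), the law $(1-p)\nu+p\operatorname{Law}(\rho_w)$ has the required with-replacement drift up to error $\delta/2$, with $\kappa=pm/(A(Jm+1))$.

Its weights are rational and independent of $w$. So it is the empirical law of a vector that is Lipschitz in $w$. Divide this vector by its positive mean, which leaves the drift unchanged. Finally, replicate its entries and use Lemma 4.1(b). ∎

## 7 Proof of Theorem 3.1

**Step I: One family for all closed sets.** For $w=(w_B^0,w_B')_{B\le B_0}\in\mathbb R^{3B_0}$, let
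$$h_w(\omega,B)=|\omega|^2+w'_B\cdot\omega+w_B^0.$$
Let $w^\circ$ correspond to $|\omega|^2+1$ at every $B$. Choose a cube $Q$ whose interior contains $w^\circ$ and every $w$ obtained from it by replacing the function at one batch size with
$$|\omega-\omega_0|^2+s+e_0+e'\cdot(\omega-\omega_0),\qquad\omega_0\in K,\quad|s|\le1,\quad e=(e_0,e')\in[-1,1]^3.\tag{7.1}$$
Apply Lemma 4.4 with $\delta=1/4$, and write $E_w=\kappa^{-1}\Psi(a(w))-h_w$.

We take $n$ so large that the following also holds:

> $(\ast)$ Every vector in $[-1,2n]^n$ with all but at most two entries equal to $-1$ has drift at most $-\frac12\sqrt{1-e^{-\lambda_0}}$ on $\mathcal W$.

To see that this is possible, note that the last $\lceil\sqrt n\rceil$ batches avoid the exceptional entries with probability $1-O(n^{-1/2})$. On that event, the history is within $O(ne^{-\lambda_0\sqrt n/2})$ of the constant sequence $-B$. That sequence has $U\le-\sqrt{1-e^{-\lambda_0}}$, so (4.2) gives $(\ast)$.

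Nothing chosen so far depends on $\mathcal C$.

**Step II: Reversing the drift at any point outside $\mathcal C$.** The set
$$\{w\in\operatorname{int}Q:\ \Psi(a(w))>0\text{ on }\mathcal C\}$$
is open and contains $w^\circ$. Let $\mathcal G$ be the connected component containing $w^\circ$. We claim that for every $(\omega_0,B)\notin\mathcal C$, some $w\in\mathcal G$ has $\Psi(a(w))(\omega_0,B)<0$.

We change only the coefficients at this $B$, so the drift stays positive at all other batch sizes. Choose $\varepsilon\in(0,1]$ such that $|\omega-\omega_0|^2>2\varepsilon$ whenever $(\omega,B)\in\mathcal C$. For $s\in[-\varepsilon,1]$, let $w(s,e)$ be given by (7.1), and define the continuous map
$$\Theta(s,e)=-\big(E_{w(s,e)}(\omega_0,B),\ \nabla_\omega E_{w(s,e)}(\omega_0,B)\big)\in[-\tfrac14,\tfrac14]^3.$$

If $\Theta(s,e)=e$, then $\kappa^{-1}\Psi(a(w(s,e)))(\cdot,B)$ has value $s$ and zero gradient at $\omega_0$. Its Hessian is at least the identity on the convex set $K$. Therefore it is at least $s+\frac12|\omega-\omega_0|^2$, which is positive on $\mathcal C$. By Theorem 2.2, a connected set of such fixed points joins $s=1$ to $s=-\varepsilon$. At the second end, the drift at $(\omega_0,B)$ is negative.

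It remains to join $w^\circ$ to a fixed point $w(1,e)$ at the first end. On the segment from $w^\circ$ to $w(1,0)$ we have $h_w\ge1$. On the segment from $w(1,0)$ to $w(1,e)$ we have $h_w\ge1-\frac14-\frac1{32}$, since $\|e\|_\infty\le\frac14$. Both bounds exceed $\delta$, so the drift is positive along both segments. This proves the claim.

The set $\mathcal G$ is open and connected, hence polygonally connected. So there is a $1$-Lipschitz path $w:\mathbb R\to\mathcal G$ that

- equals $w^\circ$ on $(-\infty,1]$,
- visits every point of a countable dense subset of $\mathcal G$, and
- rests at $w^\circ$ for one unit of time between visits.

**Step III: The problem.** Write $x=(t,y)$. Let $\chi(t)$ be smooth, equal to $0$ for $|t|\le\frac12$ and to $1$ for $|t|\ge1$. Define
$$\Delta_i(y)=\max\{0,1-\operatorname{dist}(y,i+n\mathbb Z)\},\qquad\psi_i(y)=\int_0^y\big(2n\Delta_i(u)-2\big)\,du.$$
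Each $\psi_i$ is periodic, and $\sum_i\psi_i=0$. Set
$$f_i(t,y)=\int_0^tu\,a_i\big(w(\log|u|)\big)\,du+\gamma\int_0^y\operatorname{clip}(u)\,du+\gamma\,\chi(t)\psi_i(y).$$
Then
$$f(t,y)=\tfrac12t^2+\gamma\int_0^y\operatorname{clip}(u)\,du,$$
which is convex and coercive.

The coupling term affects $\partial_tf_i$ only for $\frac12\le|t|\le1$, where $w=w^\circ$. By Lemma 4.1(a), we can fix $\gamma>0$, independently of $\mathcal C$, so that $\operatorname{sign}(t)\Phi_1$ has a positive lower bound there, uniformly in $y$ and on $\mathcal W$. At all other $t\ne0$,
$$\Phi_1(t,y)=\operatorname{sign}(t)\,\Psi\big(a(w(\log|t|))\big).$$
Also $\max_i|\partial_tf_i|\ge|t|$ and $\max_i|\partial_yf_i|\ge\gamma|\operatorname{clip}(y)|$, by averaging over $i$.

The map $a$ is bounded and Lipschitz, and $w$ is $1$-Lipschitz. So $t\mapsto t\,a_i(w(\log|t|))$ is Lipschitz with a constant independent of $\mathcal C$, and the same holds for $\nabla f_i$. Moreover,
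$$\|\nabla f_i\|\le C\big(|t|+|\operatorname{clip}(y)|\big)\le C'\|\nabla f\|.$$
This gives constants $L$ and $D_1$ that do not depend on $\mathcal C$.

**Step IV: Convergence on $\mathcal C$.** Fix a point of $\mathcal C$, and apply Lemma 4.2 with $V=|t|$.

First let $G$ be the region where $|t|$ lies in one of the resting intervals. These intervals have length at least $1$, tend to infinity, and all carry the same positive drift. By the barrier property, $\sup_k|t_k|<\infty$ almost surely.

Next take $G=\{1/j\le|t|\le j\}$ and $b=1/j$, for each integer $j\ge2$. On the event $\sup_k|t_k|\le j$, the exit and barrier properties give $\limsup|t_k|\le4/j$. Hence $t_k\to0$ almost surely.

For $|t|\le\frac12$, every $\partial_yf_i$ equals $\gamma\operatorname{clip}(y)$. Apply the same two properties with $V=|y|$ and $G=\{|t|\le\frac12,\ |y|\ge1/j\}$. They give $y_k\to0$ almost surely.

**Step V: Divergence outside $\mathcal C$.** Fix a point outside $\mathcal C$. By Step II, the drift at this point is negative on a nonempty open subset of $\mathcal G$, and the path visits that subset. So $\Phi_1\le-c$ for $t$ in some interval $[R',R]$ with $2<R'<R$.

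Start with both coordinates larger than $R$. The barrier property for $V=-t$ shows that $t_k\ge R'$ for all $k$, with probability tending to one as $\eta_0\to0$.

On $G=\{t\ge1,\ y\ge1\}$ we have $\partial_yf_i=\gamma(2n\Delta_i(y)-1)$, so $(\ast)$ gives $\Phi_2\le-c$. Apply (4.4) with $V=-y$ and $b=1$. With probability tending to one, induction on $k$ shows that the iterates stay in $G$ and
$$y_k\ge y_1-1+c'\sum_{j<k}\eta_j.$$
Hence $f(x_k)\to\infty$. ∎

## 8 Proof of Theorem 3.2

We build a narrow valley along $\mathbf 1=(1,1,1)$. Frequent samples pull the three coordinates together, and rare samples decide the direction of travel along the valley.

**Step I: The data.** Choose a function in $C^2(\mathcal W)$ that is positive on $\mathcal C$ and negative on $\mathcal D$. By Lemma 4.3, there is a variable $s$ for which some finite combination of responses has the same signs. Now
$$R_r=\sum_{i<m}2^{-i-1}\big(2R_{2^ir}-R_{2^{i+1}r}\big)+2^{-m}R_{2^mr},$$
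and the last term tends to zero as $m\to\infty$. So we may use a combination of the functions $2R_r-R_{2r}$ instead. By oddness its coefficients can be taken positive, and we can round and normalize them. This gives a finitely supported $\rho$ with rational probabilities such that
$$\vartheta:=\tfrac13\,\mathbb E\big[2R_\rho-R_{2\rho}\big]\quad\text{is positive on }\mathcal C\text{ and negative on }\mathcal D.$$

Define a random pair $(\xi,\sigma)\in\mathbb R^3\times\mathbb R$ as follows.

- With probability $1-p$, the sample is *frequent*: $\xi$ is uniform over the six vectors $e_i-e_j$ with $i\ne j$, and $\sigma$ is an independent copy of $s$.
- With probability $p$, it is *rare*: $\xi$ is a uniform permutation of $(1,1,-2)$, and $\sigma$ is an independent copy of $\rho$.

The feature vector is $w=\xi+\tau\sigma\mathbf 1/3$, where $\tau>0$. Write $x=t\mathbf 1+\tau y$ with $y\perp\mathbf 1$. The $l$-th partial derivative of $\frac12(w^\top x)^2$ is $\tau$ times
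$$(\xi^\top y+\sigma t)(\xi_l+\tau\sigma/3).\tag{8.1}$$
Let $\Phi_l(y,t;p,\tau)$ be the with-replacement drift of this variable. The definition also makes sense at $\tau=0$.

At $\tau=0$, a frequent sample makes (8.1) equal to $0$ or to $y_l-y_j\pm st$ for some $j\ne l$. For $(y,t)\ne0$, these values are not all zero. So $\Phi_l$ is jointly continuous for $(y,t)$ on the unit sphere, $p\le\frac12$ and small $\tau$.

**Step II: The drift of an extreme coordinate.** On the unit sphere, consider the compact sets
$$\Sigma_l^+=\{t\ge0,\ y_l=\max_jy_j\},\qquad\Sigma_l^-=\{t\ge0,\ y_l=\min_jy_j\}.$$
We claim that, for small $p>0$,
$$\Phi_l(\cdot\,;p,0)>0\text{ on }\Sigma_l^+\times\mathcal C,\qquad\Phi_l(\cdot\,;p,0)<0\text{ on }\Sigma_l^-\times\mathcal D.\tag{8.2}$$

Take $(y,t)\in\Sigma_l^+$ and a batch of frequent samples. Given its vectors $\xi$, the batch sum has the form $\Delta+S$, with $\Delta\ge0$ and $S$ symmetric. If $y\ne0$, then $\Delta>0$ with positive probability. For any odd, strictly increasing $H$,
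$$\mathbb EH(\Delta+S)=\tfrac12\,\mathbb E\big[H(S+\Delta)-H(S-\Delta)\big]\ge0,$$
and the inequality is strict when $y\ne0$. By (4.3), $\Phi_l(\cdot\,;0,0)>0$ on $\Sigma^+_l$ except at $(y,t)=(0,1)$.

The same inequality shows that the first term of (4.5) is nonnegative. Hence $\Phi_l/(Bp)$ is at least the second term of (4.5) divided by $Bp$, minus $Cp$. This lower bound is jointly continuous up to $p=0$.

At $(y,t,p)=(0,1,0)$, the frequent law is $\nu$. The rare value is $\rho$ with probability $\frac23$ and $-2\rho$ with probability $\frac13$. So the lower bound equals $\vartheta$ there. This proves the first part of (8.2) in a fixed neighborhood of $(0,1)$, for all small $p$. Outside that neighborhood it follows from continuity in $p$ and compactness.

On $\Sigma_l^-$ we have $\Delta\le0$, and the same argument applies with the inequalities reversed.

**Step III: The dynamics.** Fix a rational $p$ satisfying (8.2). By compactness, (8.2) persists with a uniform margin on fixed neighborhoods of $\Sigma_l^\pm$, for all small $\tau$.

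If the $l$-th coordinate of $x\ne0$ equals $\|x\|_\infty$, then $y_l=\max_jy_j$ and $t\ge-\tau\|y\|$. So the normalized pair $(y,t)$ is within $2\tau$ of $\Sigma_l^+$. If instead that coordinate is the smallest one and is nonnegative, the normalized pair lies in $\Sigma_l^-$. Fix $\tau>0$ so small that these points lie in the interior of the neighborhoods.

List the feature vectors with their rational multiplicities. Replicate the list until Lemma 4.1(b) preserves half of the margin under shuffling. Since (8.1) is never identically zero on the sphere,
$$\max_i|\partial_lf_i(x)|\ge c\|x\|\qquad\text{for each }l.$$
In particular, the $w_i$ span $\mathbb R^3$.

The field $\Phi$ is odd and homogeneous of degree zero. So for every $\alpha>0$, the hypothesis of Lemma 4.2 holds with a sufficiently small $c$ in each of the following cases.

- On $\mathcal C$, take $V=\|x\|_\infty$ and $G=\{V\ge\alpha\}$. The exit and barrier properties give $\limsup\|x_k\|_\infty\le\alpha+3b$. Since $\alpha$ and $b$ are arbitrary, $x_k\to0$ almost surely.
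- On $\mathcal D$, let $-V$ be the smallest coordinate, and take $G=\{V\le-\alpha\}$. For $x_1$ in the open positive orthant, choose $\alpha=b=-V(x_1)/2$. On the event $k_0=1$, inequality (4.4) keeps the iterates in $G$ and sends every coordinate to infinity. ∎

## 9 Proof of Theorem 3.3

Here $\Phi(x)=\operatorname{sign}(x)\Psi(a)$. By Lemma 4.2 with $V=|x|$ or $V=-x$, Adam converges where $\Psi(a)>0$ and diverges where $\Psi(a)<0$.

If neither value is negative, then $\Psi>0$. Otherwise, rescale so that the values are $1$ and $-\alpha$, with probabilities $p$ and $q=1-p$, where $p>q\alpha$. If $\alpha\ge1$, then $H(\alpha)\le\alpha H(1)$, so $\Psi=pH(1)-qH(\alpha)>0$. In these cases $\beta_2^*=0$ and $b=0$. From now on, assume $0<\alpha<1$.

**Step I: At most one sign change in $\beta_1$.** We have $\Psi=\sum_jz^jI_j$, where
$$I_j=\frac1{\sqrt\pi}\int_0^\infty t^{-1/2}\big(pe^{-t}-q\alpha e^{-\alpha^2t}\big)\,\mathbb Ee^{-tY_j}\,dt.$$
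The expression in parentheses is positive before some $t_0>0$ and negative after it. Also $\mathbb Ee^{-tY_{j+1}}=\phi_j(t)\,\mathbb Ee^{-tY_j}$, with $\phi_j$ positive and strictly decreasing. Therefore $I_{j+1}>\phi_j(t_0)I_j$, so $I_j\ge0$ implies $I_{j+1}>0$.

If $I_0\ge0$, then $\Psi>0$ for all $z>0$. If every $I_j$ is negative, then $\Psi<0$ for all $z$. Otherwise let $J\ge1$ be the first index with $I_J\ge0$. Then $z^{-J}\Psi$ is strictly increasing on $(0,1)$.

In all cases there is $z^*(\beta_2)\in[0,1]$ with $\Psi<0$ for $z<z^*$ and $\Psi>0$ for $z>z^*$. It is positive exactly when $I_0<0$. It is continuous because the sets $\{\Psi<0\}$ and $\{\Psi>0\}$ are open. Put $b=\sqrt{\beta_2}\,z^*$.

**Step II: At most one sign change of $I_0$ in $\beta_2$.** Write $y=\beta_2$ and $\theta=1-y$. Let $X_0,X_1,\dots\in\{\alpha^2,1\}$ be independent squared curvatures, and put $T_l=\sum_{i\ge0}y^iX_{l+i}$. Then $I_0$ has the sign of
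$$\mathcal R(y)-\frac{q\alpha}p,\qquad\mathcal R(y)=\frac{\mathbb E(1+yT_1)^{-1/2}}{\mathbb E(\alpha^2+yT_1)^{-1/2}}.$$
The limits of $\mathcal R$ at $0$ and $1$ are $\alpha$ and $1$. So all remaining claims follow once we show that $\mathcal R$ is strictly increasing.

For $S=r^2+yT_1$ we have $y\,\partial_yS=\sum_{l\ge1}y^lT_l$. Hence
$$-2y\,\partial_y\log\mathbb ES^{-1/2}=\sum_{l\ge1}y^l\,\frac{\mathbb E[T_lS^{-3/2}]}{\mathbb ES^{-1/2}}.$$
It suffices to show that each fraction exceeds $1$ when $r=\alpha$, and is at most $1$ when $r=1$.

*Case $r=\alpha$.* The variable $T_l$ has the law of $X_0+yT_1$. This is at least $S$, and exceeds it with positive probability. By convexity of $t^{-1/2}$,
$$\mathbb E\big[(T_l-S)S^{-3/2}\big]\ge2\,\mathbb E\big[S^{-1/2}-T_l^{-1/2}\big]>0.$$

*Case $r=1$.* Given $X_1,\dots,X_{l-1}$, the variable $S^{-3/2}$ is decreasing in $T_l$. Chebyshev's association inequality gives $\mathbb E[T_lS^{-3/2}]\le\theta^{-1}\,\mathbb EX_0\;\mathbb ES^{-3/2}$. It remains to prove
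$$\mathbb EX_0\;\mathbb ES^{-3/2}\le\theta\,\mathbb ES^{-1/2}.\tag{9.1}$$

Let $Z(s)=\sum_{j\ge0}(s+j)^{-3/2}$. It is convex, and $Z(s)-Z(s+1)=s^{-3/2}$. Since $X_0\in[0,1]$,
$$X_0S^{-3/2}\le Z(S)-Z(S+X_0).$$
The variable $S+X_0$ has the law of $1+T_1=S+\theta T_1$. So the left side of (9.1) is at most $\mathbb E[Z(S)-Z(S+\theta T_1)]$.

We check below that $-(s-1)^2Z'(s)$ is increasing for $s>1$. Since $\theta T_1\le1$ and $S-1+\theta T_1=T_1$, this gives
$$\frac{Z(S)-Z(S+\theta T_1)}{Z(S)-Z(S+1)}\le\frac{\int_S^{S+\theta T_1}(s-1)^{-2}\,ds}{\int_S^{S+1}(s-1)^{-2}\,ds}=\theta S.$$
Thus $Z(S)-Z(S+\theta T_1)\le\theta S^{-1/2}$, which proves (9.1).

The required monotonicity amounts to
$$\tfrac52(s-1)\sum_j(s+j)^{-7/2}\le2\sum_j(s+j)^{-5/2}.$$
By comparison with integrals, the left side is at most $(s-1)(s-\frac12)^{-5/2}$, and the right side is at least $\frac43s^{-3/2}$. The function $(s-1)s^{3/2}(s-\frac12)^{-5/2}$ is largest at $s=3$, where it is less than $1.06<\frac43$. ∎

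## 10 Limitations and Future Directions

- **Size of the examples.** Lemma 4.3 is not quantitative. The number of components and the condition number may be very large, and the drift very small. The theorems describe asymptotic behavior and do not claim that neural networks show these diagrams.
- **Worst case over a class.** We studied one problem at a time. The set of hyperparameters that is safe for all problems in a class is a different object, and we make no claim about its boundary.
- **Conditions for one boundary.** Two curvature values guarantee a single boundary, and four do not. It would be useful to have a measurable condition on gradient noise that extends Theorem 3.3.
- **Other settings.** We did not treat $\epsilon>0$, constant stepsizes, or $\beta_1\ge\sqrt{\beta_2}$. In Theorem 3.1, the threshold $R$ for divergent initial points depends on the hyperparameters.

## 11 Conclusions

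Smoothness and the growth condition guarantee that Adam converges when $\beta_2$ is close enough to $1$. Inside a compact window of hyperparameters, they allow every closed set as the convergence region, separately for each batch size. Noiseless linear regression realizes all of these diagrams up to a thin margin. A single phase boundary therefore needs an additional property of the gradient noise, and two-valued noise is one case in which it can be proved.

## References

Z. Bai, J. Zhao, Z. Zhou, Z.-Q. J. Xu, and Y. Zhang. Towards understanding Adam convergence on highly degenerate polynomials. arXiv:2603.09581, 2026.

F. E. Browder. On continuity of fixed points under deformations of continuous mappings. *Summa Brasiliensis Mathematicae*, 4:183–191, 1960.

G. Cybenko. Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals and Systems*, 2:303–314, 1989.

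S. Dereich, T. Do, A. Jentzen, and P. von Wurstemberger. Adam symmetry theorem: characterization of the convergence of the stochastic Adam optimizer. arXiv:2511.06675, 2025.

S. Dereich and A. Jentzen. Convergence rates for the Adam optimizer. arXiv:2407.21078, 2024.

S. Heilman and S. Mohanty. On the convergence of Adam, revisited. arXiv:2607.03519, 2026.

S. Karlin. *Total Positivity*. Stanford University Press, 1968.

J. Kim. Second-moment memory in coordinatewise Adam. arXiv:2608.15824, 2026.

D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

H. J. Kushner and G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.

S. Liang and G. Montúfar. Gradient descent with large step sizes: chaos and fractal convergence region. arXiv:2509.25351, 2025.

Y. Liu. Complex fractal trainability boundary can arise from trivial non-convexity. arXiv:2406.13971, 2024.

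S. J. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

N. Shi, D. Li, M. Hong, and R. Sun. RMSprop converges with proper hyper-parameter. *ICLR*, 2021.

J. Sohl-Dickstein. The boundary of neural network trainability is fractal. arXiv:2402.06184, 2024.

G. Tang, H. Chen, and Z. Liu. Beyond quadratic loss: the stability phase diagram of Adam. arXiv:2609.18314, 2026.

R. Wang and D. Klabjan. Divergence results and convergence of a variance reduced version of ADAM. arXiv:2210.05607, 2022.

Y. Zhang, C. Chen, N. Shi, R. Sun, and Z.-Q. Luo. Adam can converge without any modification on update rules. *NeurIPS*, 2022.

Y. Zhang, B. Li, C. Chen, Z.-Q. Luo, and R. Sun. Adam converges without any modification on update rules. arXiv:2603.02092, 2026.
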